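# Approximate Extension Complexity of the Correlation Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which graph parameter replaces treewidth when the correlation polytope of a graph only has to be described to accuracy $\varepsilon$. In every proper minor-closed class, and for linear and semidefinite formulations alike, the answer is the largest treewidth of a subgraph with $\mathrm{poly}(1/\varepsilon)$ edges. The proof rests on a local-to-global theorem: if all such subgraphs have treewidth at most $w$, then some random set of edges, containing each edge with probability at most $\varepsilon$, always leaves treewidth $O(w)$ when deleted.

## 1. Introduction

Graphs are finite and simple, and logarithms are to base 2. Let $G=(V,E)$ be a graph with $n\ge2$ vertices. Its *correlation polytope* $\mathsf{COR}(G)\subseteq\mathbb R^{V\cup E}$ is the convex hull of the $0/1$ vectors with $x_{uv}=x_ux_v$ for all $uv\in E$. The points of this polytope are the vertex and edge marginals of distributions on $\{0,1\}^V$. Linear optimization over it is MAP inference in a binary pairwise graphical model.

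The *extension complexity* $\mathsf{xc}(P)$ of a polytope $P$ is the least number of facets of a polytope that has $P$ as an affine image. Aboulker, Fiorini, Huynh, Macchia and Seif [1] proved that $\mathsf{xc}(\mathsf{COR}(G))=2^{O(\mathsf{tw}(G)+\log n)}$, where $\mathsf{tw}$ denotes treewidth. They also proved a matching lower bound in every proper minor-closed class. That bound is obtained by passing to faces along a grid minor, and this is no longer possible once errors are allowed. We ask what takes the place of treewidth in that case.

An *$\varepsilon$-relaxation* of $\mathsf{COR}(G)$ is a convex set $R$ with
$$\mathsf{COR}(G)\subseteq R\subseteq \mathsf{COR}(G)+[-\varepsilon,\varepsilon]^{V\cup E}.$$
Optimizing a linear function $c$ over $R$ gives an error of at most $\varepsilon\|c\|_1$. Let $\mathsf{xc}_\varepsilon(G)$ be the least extension complexity of a polytope that is an $\varepsilon$-relaxation. Let $\mathsf{sxc}_\varepsilon(G)$ be the least $r$ such that some $\varepsilon$-relaxation is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. Then $\mathsf{sxc}_\varepsilon(G)\le\mathsf{xc}_\varepsilon(G)$.

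A random set $F\subseteq E$ is *$\varepsilon$-thin* if it contains each edge with probability at most $\varepsilon$. Let $\mathsf{fr}_\varepsilon(G)$ be the least $w$ such that some $\varepsilon$-thin $F$ always satisfies $\mathsf{tw}(G-F)\le w$. This is the edge version of Dvořák's fractional treewidth-fragility [8]. It gives small relaxations by a standard argument (compare [18]).

**Theorem 1.** *For every graph $G$, we have $\mathsf{xc}_\varepsilon(G)=2^{O(\mathsf{fr}_\varepsilon(G)+\log n)}$.*

*Proof.* Let $F$ attain $\mathsf{fr}_\varepsilon(G)$. By Carathéodory's theorem we may assume that $F$ takes at most $|E|+1$ values $F_i$, with probabilities $p_i$. Let $R$ consist of all $x\in[0,1]^{V\cup E}$ whose restriction to $G-F_i$ lies in $\mathsf{COR}(G-F_i)$ for every $i$. By [1, Theorem 1], $\mathsf{xc}(R)$ satisfies the stated bound.

Clearly $R\supseteq\mathsf{COR}(G)$. Given $x\in R$, choose $x^i\in\mathsf{COR}(G)$ agreeing with $x$ outside $F_i$. Then $\sum_ip_ix^i$ agrees with $x$ on $V$, and differs from it on an edge $e$ by at most $\Pr[e\in F]$. ∎

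Baker's technique [3] and its extension to excluded minors [7] give $\mathsf{fr}_\varepsilon(G)=O(1/\varepsilon)$ in every proper minor-closed class. Assuming the Exponential Time Hypothesis, Marx [15] showed that the resulting running times are essentially optimal for several problems on worst-case planar graphs. On an individual graph, however, $\min\{\mathsf{tw}(G),1/\varepsilon\}$ can be far from the truth. If every edge of a graph is replaced by a path of length at least $1/\varepsilon$, then $\mathsf{fr}_\varepsilon\le1$. In particular, $\mathsf{xc}_\varepsilon$ is not minor-monotone.

Unconditional lower bounds for approximate formulations are known for the correlation polytope of the complete graph [5]. Exponential bounds for constraint satisfaction problems were recently proved by Kothari and Lin [14] and by Pelleriti and Pokutta [17]. We know of no earlier result that determines the cost of approximation graph by graph.

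The parameter we propose counts only those subgraphs whose treewidth is large compared with their size:
$$\lambda_\varepsilon(G):=\max\{\mathsf{tw}(H): H\subseteq G,\ \mathsf{tw}(H)\ge\varepsilon|E(H)|\}.$$

**Conjecture 2.** *In every proper minor-closed class, $\mathsf{xc}_\varepsilon(G)=2^{\Theta(\lambda_\varepsilon(G)+\log n)}$.*

Our main result proves the lower bound, even for semidefinite formulations. It proves the upper bound after a change of accuracy that is at most polynomial in $\varepsilon$ and at most polylogarithmic in $n$. We do not know how to avoid this change.

**Theorem 3.** *For every $t\ge4$ there are $c,C>0$ such that, for every $K_t$-minor-free graph $G$ with $n\ge2$ vertices and every $0<\varepsilon\le1/2$,*
$$2^{c(\lambda_\varepsilon(G)+\log n)}\le\mathsf{sxc}_\varepsilon(G)\le\mathsf{xc}_\varepsilon(G)\le2^{C(\lambda_{\varepsilon'}(G)+\log n)},$$
*where $\varepsilon':=\max\{\varepsilon^{2t},\ \varepsilon/\log^2n\}$.*

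For $\varepsilon\le1/|E|$ both parameters equal $\mathsf{tw}(G)$, and we recover the main theorem of [1]. For larger $\varepsilon$, Observation 7 below gives two ways to read the result.

- Let $\mathsf{tw}_N(G)$ be the largest treewidth of a subgraph with at most $N$ edges. Then $\mathsf{tw}_{1/\varepsilon}\le\lambda_\varepsilon$, and $\lambda_{\varepsilon'}\le \mathsf{tw}_N$ for some $N=O(\varepsilon^{-4t})$. So the cost of approximation is governed by the subgraphs with $\mathrm{poly}(1/\varepsilon)$ edges.
- We have $\lambda_{\varepsilon'}=O((\lambda_\varepsilon+1)\log^2n)$. So, with no change of accuracy, $\lambda_\varepsilon$ determines $\log\mathsf{xc}_\varepsilon$ and $\log\mathsf{sxc}_\varepsilon$ up to a factor $O(\log^2n)$.

On grids there is no loss, and we obtain an unconditional counterpart of Marx's theorem.

**Corollary 4.** *If $G$ is the $h\times h$ grid, $h\ge2$ and $0<\varepsilon\le1/2$, then $\mathsf{xc}_\varepsilon(G)$ and $\mathsf{sxc}_\varepsilon(G)$ are both $2^{\Theta(\min\{h,1/\varepsilon\}+\log h)}$.*

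The lower bound combines the theorem of [17] with an error-tolerant version of the crossover construction in [1]. The main new ingredient is the following purely graph-theoretic statement.

**Theorem 5.** *With the notation of Theorem 3,*
$$\tfrac12\lambda_{2\varepsilon}(G)\le\mathsf{fr}_\varepsilon(G)\le C(\lambda_{\varepsilon'}(G)+1).$$

The closest earlier work is by Bansal, Reichman and Umboh [4]. They round a linear program for deleting few edges to reach treewidth $w$ in a general graph, losing a factor $O(\log w)$ in the treewidth and $O(\log n\log\log n)$ in the number of edges. We borrow their idea of recursing on separators that contain both vertices and edges. In Theorem 5 the treewidth is preserved up to a constant, the obstructions are explicit small subgraphs, and the loss in accuracy can be bounded independently of $n$.

## 2. The lower bound

From now on $t\ge4$ is fixed, and implicit constants may depend on $t$. An $\varepsilon$-relaxation has dimension at least $n$, while the symmetric $r\times r$ matrices form a space of dimension at most $r^2$. This gives our first observation.

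**Observation 6.** *For every graph $G$, we have $\mathsf{sxc}_\varepsilon(G)\ge\sqrt n$.*

Demaine and Hajiaghayi [6] proved that there is $g=g(t)\in(0,1]$ such that every $K_t$-minor-free graph $H$ has an $h\times h$ grid minor with $h\ge g\,\mathsf{tw}(H)$. This limits how fast $\lambda_\delta$ can grow as $\delta$ decreases.

**Observation 7.** *If $G$ is $K_t$-minor-free, $\delta>0$ and $K\ge1$, then $\lambda_{\delta/K}(G)\le 8g^{-2}K(\lambda_\delta(G)+1)$. In particular, $\lambda_\delta(G)=O(1/\delta)$ for $\delta\le1$.*

*Proof.* Let $H$ attain $w:=\lambda_{\delta/K}(G)$, so that $|E(H)|\le Kw/\delta$. Put $j:=\lfloor g^2w/(4K)\rfloor$. If $j\le1$, then $w<8g^{-2}K$ and we are done.

Otherwise take an $h\times h$ grid minor of $H$ with $h\ge gw$. It contains at least $(h/2j)^2$ disjoint $j\times j$ subgrids, and these are minors of disjoint subgraphs of $H$. One of these subgraphs has at most
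$$\frac{4j^2}{h^2}|E(H)|\le\frac{4j^2K}{\delta g^2w}\le\frac j\delta$$
edges. Its treewidth is at least $j$, so $\lambda_\delta(G)\ge j$, and the inequality follows. For the last assertion, note that $\lambda_2(G)=0$. ∎

For $A\in\mathbb F_2^{m\times q}$, $b\in\mathbb F_2^m$ and $y\in\mathbb F_2^q$, let $\mathrm{viol}_b(y)$ be the number of equations of $Ay=b$ that $y$ violates. We use Main Theorem 2 of the preprint [17], with its two parameters set to $1/4$ and $1/8$.

**Theorem 8** (Pelleriti and Pokutta). *There are an integer $\Delta$ and a constant $\kappa>0$ such that, for all large $k$, some matrix $A$ with $m=\Delta k$ rows, $q=3k$ columns and $\Delta$ ones per column has the following property. Let $Q$ be an affine section of the cone of $r\times r$ positive semidefinite matrices. Suppose there are points $p_y\in Q$ and affine functions $\Lambda_b$ such that*

1. *$\Lambda_b(p_y)=\mathrm{viol}_b(y)$ for all $b$ and $y$, and*
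2. *$\Lambda_b\ge m/8$ on $Q$ whenever $\min_y\mathrm{viol}_b(y)\ge m/4$.*

*Then $r\ge2^{\kappa m}$.*

We now build a planar graph $\Gamma$ that computes $Ay$ and in which a single fault does bounded damage. It is an $m\times q$ array of square cells. Each cell has *terminals* $N,E,S,W$ at the midpoints of its top, right, bottom and left sides, and neighbouring cells share the terminal on their common side. Each cell also has a centre vertex $O$ and the three triangles $NWO$, $WSO$ and $NEO$. Inside each triangle there is one more vertex, joined to its three corners.

The graph $\Gamma$ has bounded degree. The drawing of one cell can be traced in a grid of constant size, with the branch set of each terminal containing the middle vertex of the corresponding side. By tiling, $\Gamma$ is a minor of a square grid of side $O(k)$.

Regard the vertices of $\Gamma$ as $0/1$ variables. For a triangle $XYZ$ with inner vertex $U$, put $\pi(X,Y,Z):=(X+Y+Z-2U)^2$. Some value of $U$ makes this zero exactly when $X+Y+Z$ is even. The *penalty* of the cell in row $i$ and column $j$ is
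$$P_{ij}:=\pi(N,W,O)+\pi(W,S,O)+\begin{cases}\pi(N,E,O)&\text{if }A_{ij}=0,\\(E-O)^2&\text{if }A_{ij}=1.\end{cases}$$
This is a nonnegative integer. Given the terminals, it can be made zero exactly when $S=N$ and $E=W+A_{ij}N$ over $\mathbb F_2$. The case $A_{ij}=0$ is the classical crossover made of three XOR gates [16].

Let $W_i$ and $E_i$ be the leftmost and rightmost terminals of row $i$, and define
$$f_b:=(\Delta+1)\Big(\sum_{i,j}P_{ij}+\sum_iW_i\Big)+\sum_i(E_i-b_i)^2 .$$
We write $f_b$ as a multilinear polynomial. Its nonconstant monomials are vertices and edges of $\Gamma$.

**Observation 9.** *If an assignment $z$ gives the values $y$ to the topmost terminals, then $f_b(z)\ge\mathrm{viol}_b(y)$. Every $y$ has an extension $z^y$ for which equality holds for all $b$.*

*Proof.* Call row $i$ *spoiled* if $W_i=1$, or if some cell of positive penalty lies in row $i$ or in a column $j$ with $A_{ij}=1$. Each cell of positive penalty spoils at most $\Delta+1$ rows, so the first term of $f_b$ is at least the number of spoiled rows. In every other row, $E_i=(Ay)_i$. This proves the inequality. To obtain $z^y$, set all $W_i=0$ and fill in the cells one by one with zero penalty. ∎

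The next statement holds for all graphs.

**Theorem 10.** *There are absolute constants $c_0>0$ and $h_0$ with the following property. Suppose a subgraph $H$ of $G$ has an $h\times h$ grid minor, where $h\ge h_0$ and $\varepsilon|E(H)|\le c_0h$. Then $\mathsf{sxc}_\varepsilon(G)\ge2^{c_0h}$.*

*Proof.* Choose $k=\Omega(h)$ such that $\Gamma$ is a minor of $H$. Thus each vertex $v$ of $\Gamma$ has a tree $T_v\subseteq H$ with a root $r_v$, these trees are disjoint, and each edge $uv$ of $\Gamma$ has an edge $e_{uv}$ of $H$ joining $T_u$ to $T_v$. There is an absolute constant $M$ such that, for every $v$ and $b$, the absolute coefficients of the monomials of $f_b$ containing $z_v$ sum to at most $M$.

Define an affine function $g_b$ on $\mathbb R^{V\cup E}$ as follows. In $f_b$, replace $z_v$ by $x_{r_v}$ and $z_uz_v$ by $x_{e_{uv}}$. Then add $M(x_p+x_{p'}-2x_{pp'})$ for every edge $pp'$ of every tree $T_v$. The linear part of $g_b$ has $\ell_1$-norm at most $4M|E(H)|+M|V(\Gamma)|\le5M|E(H)|$.

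Let $x$ be a vertex of $\mathsf{COR}(G)$, and put $z_v:=x_{r_v}$. The replacement changes the value of a monomial only if $x$ is nonconstant on the tree of one of its variables. Each such tree accounts for a change of at most $M$, and it contributes at least $M$ to the added terms. Hence $g_b(x)\ge f_b(z)$, with equality when $x$ is constant on every tree.

By Observation 9, $g_b\ge\min_y\mathrm{viol}_b(y)$ on $\mathsf{COR}(G)$. Moreover, for every $y$ there is a vertex $x^y$ with $g_b(x^y)=\mathrm{viol}_b(y)$ for all $b$.

Now let $R=\phi(Q)$ be an $\varepsilon$-relaxation, where $\phi$ is affine and $Q$ is as in Theorem 8. If $c_0$ is small enough, then $5M\varepsilon|E(H)|\le m/8$, and so $g_b\ge\min_y\mathrm{viol}_b(y)-m/8$ on $R$. Apply Theorem 8 with $\Lambda_b:=g_b\circ\phi$ and with $p_y$ a preimage of $x^y$. It gives $r\ge2^{\kappa m}=2^{\Omega(h)}$. ∎

## 3. The upper bound

We first show that a graph with no small subgraph of large treewidth has balanced separators made of a few vertices and a thin set of edges. We need the padded decompositions that originate with Klein, Plotkin and Rao [13]. See [2] for the following form.

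**Theorem 11.** *There is $\beta=\beta(t)\ge1$ with the following property. Every $K_t$-minor-free graph with positive edge lengths has, for each $\theta>0$, a random vertex partition such that*

1. *any two vertices in the same part are at distance at most $\theta$, and*
2. *every ball of radius $\rho$ meets more than one part with probability at most $\beta\rho/\theta$.*

The next proof samples an expander from a flow, in the spirit of [11]. It rounds the dual solution in the spirit of [10].

**Lemma 12.** *There is a positive integer $a=a(t)$ such that the following holds for all integers $w\ge1$ and $L\ge2$. Let $G$ be a $K_t$-minor-free graph such that*
$$\text{every subgraph with at most } awL\log L \text{ edges has treewidth less than } w.\tag{$*$}$$
*Then for every $S\subseteq V(G)$ there is a random pair $(Z,F)$, where $Z$ is a set of at most $aw$ vertices and $F$ is an $(a/L)$-thin set of edges, such that each component of $(G-F)-Z$ contains at most $|S|/2$ vertices of $S$.*

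*Proof.* By the existence of cubic expanders, there is $\gamma\in(0,1]$ such that for every even $M\ge4$, some cubic graph on $\{1,\dots,M\}$ has at least $\gamma M$ edges across each cut whose sides both have size at least $M/3$. Put $\eta:=\gamma/12$ and $p:=\gamma/(24w)$.

We may assume $S\ne\emptyset$. It suffices to prove the lemma with $(1-\eta/4)|S|$ in place of $|S|/2$. Indeed, we can then apply it repeatedly to the component holding more than half of $S$, and a bounded number of rounds is enough.

Consider the oriented paths $P$ with both ends in $S$ and at most $L$ edges, including single vertices. We maximize $\sum_Py_P$ over $y\ge0$, subject to
$$\sum_{P\text{ from }u\text{ to }v}y_P\le|S|^{-2}\quad(u,v\in S),\qquad\sum_{P\ni v}y_P\le p\quad(v\in V(G)).$$

*The optimum is less than $1-\eta$.* Suppose that a feasible $y$ has value at least $1-\eta$. Put $q:=\lceil\log((L+1)/\eta)\rceil$, and choose an even $M$ with $6qw/\gamma\le M\le8qw/\gamma$. Take a cubic graph as above, and partition its edges into four matchings by Vizing's theorem.

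Pick $s_1,\dots,s_M\in S$ independently and uniformly. For every edge $ij$ of the cubic graph with $i<j$, independently choose a path $P_{ij}$ from $s_i$ to $s_j$, taking $P$ with probability $|S|^2y_P$. With the remaining probability, leave $P_{ij}$ undefined. Unconditionally, $P_{ij}=P$ with probability $y_P$. So $P_{ij}$ is undefined with probability at most $\eta$, and it contains a given vertex with probability at most $p$. The paths belonging to one matching are mutually independent.

Call $P_{ij}$ *crowded* if one of its vertices lies on at least $q$ other paths of the same matching. This has probability at most
$$(L+1)\binom{M/2}{q}p^q\le(L+1)\Big(\frac{eMp}{2q}\Big)^q\le(L+1)2^{-q}\le\eta .$$
There are $3M/2$ edges, so we can fix an outcome in which at most $3\eta M=\gamma M/4$ paths are undefined or crowded. Let $H$ be the union of the remaining paths and the vertices $s_i$. Every vertex lies on at most $4q$ of these paths.

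The graph $H$ has at most $3ML/2=O(wL\log L)$ edges. So $(*)$ gives $\mathsf{tw}(H)<w$, provided $a$ is large. Hence there is a set $Y$ of at most $w$ vertices such that each component of $H-Y$ contains $s_i$ for at most $M/2$ indices $i$.

Group the indices by component, making each index with $s_i\in Y$ a class of its own. Every class has size at most $M/2$, so the classes can be divided into two sides of size at least $M/3$. At least $3\gamma M/4>4qw$ of the remaining paths correspond to edges between the two sides, and each of them meets $Y$. But $Y$ meets at most $4qw$ of these paths, a contradiction.

*Rounding the dual.* By linear programming duality there are $\alpha_{uv}\ge0$ and $x_v\ge0$ with
$$|S|^{-2}\sum_{u,v\in S}\alpha_{uv}+p\sum_vx_v<1-\eta,$$
such that $\alpha_{uv}+\sum_{z\in V(P)}x_z\ge1$ for each of our paths $P$ from $u$ to $v$. Since the first inequality is strict, we may assume that all $x_v$ are positive.

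Replace every edge $uv$ of $G$ by a path of three edges, of lengths $x_u$, $1/L$ and $x_v$ in this order. The result is still $K_t$-minor-free. Apply Theorem 11 to it with $\theta:=\eta/2$. Let $Z$ consist of the vertices $v\in V(G)$ such that $x_v>\theta$ or the ball of radius $x_v$ around $v$ meets more than one part. Let $F$ consist of the edges of $G$ whose middle segment joins different parts. Then $F$ is $\beta/(\theta L)$-thin, and
$$\mathbb E|Z|\le\frac\beta\theta\sum_vx_v\le\frac{\beta}{\theta p}=O(w).$$

Every component $K$ of $(G-F)-Z$ lies within one part. Distinct vertices $u,v\in K\cap S$ are therefore joined in $G$ by a path with at most $\theta L$ edges and total $x$-weight at most $\theta$. Thus $\alpha_{uv}\ge1-\theta$. The same holds when $u=v$, because $x_u\le\theta$. Consequently
$$\Big(\frac{|K\cap S|}{|S|}\Big)^2\le\frac{1-\eta}{1-\theta}\le1-\frac\eta2,$$
and so $|K\cap S|\le(1-\eta/4)|S|$.

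Finally, condition on the event $|Z|\le2\beta/(\theta p)$. It has probability at least $1/2$, so the probability that an edge lies in $F$ at most doubles. ∎

Recall that the *treedepth* of the empty graph is 0, and that the treedepth of any other graph is the maximum over its components. For a connected graph it is one more than the least treedepth obtained by deleting a vertex. It does not increase when passing to subgraphs.

**Lemma 13.** *Let $G$ be $K_t$-minor-free and satisfy $(*)$. If $G$ has treedepth at most $d$, or fewer than $2^d$ vertices, then $\mathsf{fr}_{2ad/L}(G)<5aw$.*

*Proof.* A *task* is a pair $(J,S)$, where $J\subseteq G$, the set $S\subseteq V(J)$ has size at most $3aw$, and $J-S$ is nonempty and connected. We start with one task $(J,\emptyset)$ for each component $J$ of $G$. A task is processed as follows. Note that $(*)$ is inherited by subgraphs.

1. In the treedepth case, let $Z_1$ consist of one vertex whose deletion lowers the treedepth of $J-S$, and let $F_1:=\emptyset$. In the other case, obtain $(Z_1,F_1)$ by applying Lemma 12 to $J-S$ and its whole vertex set.
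2. Obtain $(Z_2,F_2)$ by applying Lemma 12 to $J$ and the set $S\cup Z_1$.
3. Delete the edges of $F_1\cup F_2$, and create the bag $B:=S\cup Z_1\cup Z_2$. It has at most $5aw$ vertices.
4. For each component $D$ of $(J-F_1-F_2)-B$, create a child task $(J',S')$. Here $J'$ consists of $D$ and the surviving edges of $J$ between $D$ and $B$, and $S'$ is the set of ends of these edges in $B$.

The set $S'\setminus Z_2$ is contained in $S\cup Z_1$ and lies in one component of $(J-F_2)-Z_2$. Hence $|S'|\le aw+4aw/2=3aw$, and the children are indeed tasks.

Let $F$ be the set of all deleted edges. The bags, arranged along the recursion, form a tree-decomposition of each component of $G$ with $F$ removed. Indeed, every edge of $J$ that survives step 3 either lies inside $B$ or is passed to a child. A child shares with the rest of $J$ only the set $S'$, which lies both in $B$ and in the child's own bag.

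By step 1, the graph $D$ has smaller treedepth than $J-S$, or at most half as many vertices. So the recursion has at most $d$ levels. The tasks on one level are edge-disjoint. Given the earlier levels, an edge is thus deleted on a given level with probability at most $2a/L$. Therefore $F$ is $(2ad/L)$-thin. ∎

It remains to make the treedepth polynomial in $1/\varepsilon$. Dvořák and Sereni [9] did this for planar graphs and for graphs of bounded treewidth. We believe that a polynomial bound for all proper minor-closed classes is also known, from work of Hodor, La, Micek and Rambaud. We claim no novelty for the next two lemmas, and prove them for completeness.

In a graph with linearly ordered vertices, $v$ *sees* $u$ if $u$ is the earliest vertex of some path from $v$ to $u$. In particular, $v$ sees itself. If every vertex sees at most $d$ vertices, then the treedepth is at most $d$, because the first vertex of a component is seen by the whole component.

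**Lemma 14.** *Let $Q$ be an ordered graph in which the earlier neighbours of each vertex form a clique of size at most $k$. Let $b$ be a positive integer. Then there is a random set $X\subseteq V(Q)$, containing each vertex with probability at most $k/b$, such that every vertex of $Q-X$ sees at most $(k+1)!\,b^k$ vertices in $Q-X$.*

*Proof.* An induced path of $Q$ has no *peak*, meaning an interior vertex that is later than both of its neighbours on the path. Hence, in any induced subgraph of $Q$, every vertex that $v$ sees is reached from $v$ by a decreasing path.

We use induction on $k$, the case $k=0$ being trivial. We may assume that $Q$ is connected. Divide it into layers by distance from its first vertex. A shortest path to the first vertex is decreasing, so every other vertex $v$ has an earlier neighbour in the preceding layer. All other earlier neighbours of $v$ are adjacent to that one. It follows that each layer satisfies the hypothesis with $k-1$. It also follows that an edge between two layers has its later end in the farther layer.

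Let $X$ be the union of the layers in a uniformly random residue class modulo $b$ and the sets given by induction within the layers. Fix $v\notin X$. The decreasing paths from $v$ in $Q-X$ together meet at most $b$ layers.

The vertices at which these paths enter a given layer form a clique. Otherwise two of them would be joined by an induced path whose interior lies in farther layers, and such a path has a peak. So there are at most $k+1$ entry vertices. By induction, each of them sees at most $k!\,b^{k-1}$ vertices within the layer. Multiplying these bounds proves the lemma. ∎

**Lemma 15.** *If $G$ is $K_t$-minor-free and $0<\varepsilon\le1/2$, then there is an $\varepsilon$-thin set $F$ such that $G-F$ always has treedepth $O(\varepsilon^{3-2t})$.*

*Proof.* We partition $V(G)$ into connected parts $H_1,H_2,\dots$, as in [2, 12]. We maintain the property that, for each component of the part of $G$ not yet covered, the parts adjacent to it are pairwise adjacent. There are at most $k:=t-2$ such parts, since $G$ is $K_t$-minor-free.

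To construct $H_i$, choose such a component $C_i$ and a vertex $r_i\in C_i$. For each part adjacent to $C_i$, take a shortest path in $C_i$ from $r_i$ to a vertex with a neighbour in that part. Let $H_i$ be the union of $r_i$ and these paths. This preserves the property. Moreover, $H_i$ has at most $t$ vertices at any given distance from $r_i$ in $C_i$.

Contracting the parts gives an ordered graph $Q$ as in Lemma 14. Apply that lemma with $b:=\lceil4k/\varepsilon\rceil$ to obtain $X$, and put $d_0:=(k+1)!\,b^k$. Delete every edge with an end in a part indexed by $X$. These edges form an $(\varepsilon/2)$-thin set.

For $i\notin X$, let $D_i$ be the component containing $H_i$ in the subgraph induced by the parts $H_j$ with $j\ge i$ and $j\notin X$. Then $D_i\subseteq C_i$. A vertex of $H_j$ lies in $D_i$ only if $j$ sees $i$ in $Q-X$. So each vertex lies in at most $d_0$ of the graphs $D_i$.

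Put $b':=\lceil2d_0/\varepsilon\rceil$. For each $i\notin X$, choose a uniformly random residue class modulo $b'$. Delete the edges of $D_i$ whose ends are at distances $\ell$ and $\ell+1$ from $r_i$ in $C_i$, for $\ell$ in this class. These deletions are also $(\varepsilon/2)$-thin. Let $F$ be the set of all deleted edges.

Order $V(G)$ part by part. The vertices in parts indexed by $X$ are isolated in $G-F$. Suppose that another vertex $v$ sees $u\in H_i$ in $G-F$. The witnessing path lies in $D_i$, so $u$ and $v$ lie in the same block of $b'$ consecutive distances from $r_i$. Given $v$, there are at most $d_0$ choices of $i$, and then at most $tb'$ choices of $u$. The treedepth is therefore at most $td_0b'=O(\varepsilon^{-2k-1})$. ∎

*Proof of Theorem 5.* Let $H$ attain $\lambda_{2\varepsilon}(G)$. Every $\varepsilon$-thin set has an outcome containing at most $\varepsilon|E(H)|\le\mathsf{tw}(H)/2$ edges of $H$. Deleting an edge lowers the treewidth by at most one. This proves the first inequality.

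For the second, let $c_1>0$ be a small constant, and put $\delta:=c_1\varepsilon'$ and $w:=\lambda_\delta(G)+1$. Every subgraph with at most $w/\delta$ edges has treewidth less than $w$. So $(*)$ holds whenever $aL\log L\le1/\delta$. By Observation 7, $w=O(\lambda_{\varepsilon'}(G)+1)$.

Suppose first that $\varepsilon'=\varepsilon^{2t}$. By Lemma 15, deleting an $(\varepsilon/2)$-thin set leaves treedepth at most some $d=O(\varepsilon^{3-2t})$. Put $L:=\lceil4ad/\varepsilon\rceil$. Then $L\log L=O(\varepsilon^{-2t})$, so $(*)$ holds if $c_1$ is small enough. Applying Lemma 13 to the remaining graph gives $\mathsf{fr}_\varepsilon(G)<5aw$.

Now suppose that $\varepsilon'=\varepsilon/\log^2n$. If $\varepsilon\le n^{-2}$, then $\lambda_{\varepsilon'}(G)=\mathsf{tw}(G)\ge\mathsf{fr}_\varepsilon(G)$. Otherwise put $d:=\lfloor\log n\rfloor+1$ and $L:=\lceil2ad/\varepsilon\rceil$. Then $L\log L=O(\varepsilon^{-1}\log^2n)$, and Lemma 13 again gives $\mathsf{fr}_\varepsilon(G)<5aw$. ∎

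*Proof of Theorem 3.* The upper bound follows from Theorems 1 and 5.

For the lower bound, put $K:=\max\{1,1/(c_0g)\}$, and let $H$ attain $w:=\lambda_{K\varepsilon}(G)$. Then $H$ has an $h\times h$ grid minor with $h\ge gw$, and $\varepsilon|E(H)|\le w/K\le c_0h$. If $w\ge h_0/g$, Theorem 10 gives $\log\mathsf{sxc}_\varepsilon(G)\ge c_0gw$. Together with Observation 6, this yields $\log\mathsf{sxc}_\varepsilon(G)=\Omega(w+1+\log n)$ in all cases. Finally, $w+1=\Omega(\lambda_\varepsilon(G))$ by Observation 7. ∎

*Proof of Corollary 4.* Put $j:=\min\{h,\lfloor1/(2\varepsilon)\rfloor\}$. If $j\ge2$, a $j\times j$ subgrid has treewidth $j$ and fewer than $j/\varepsilon$ edges, so $\lambda_\varepsilon(G)\ge j$. If $j=1$, then $1/\varepsilon<4$. In both cases the lower bound follows from Theorem 3.

For the upper bound, delete the edges between rows $i$ and $i+1$ for all $i$ in a uniformly random residue class modulo $\lceil1/\varepsilon\rceil$. This shows that $\mathsf{fr}_\varepsilon(G)\le\min\{h,\lceil1/\varepsilon\rceil\}$, and Theorem 1 applies. ∎
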